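# Teaching Learners with Restricted Mind Changes Without Feedback is $\Sigma^1_2$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balbach and Zeugmann introduced a model of teaching in which a neighborhood relation restricts the mind changes of the learners. They showed that teachability of infinite classes is undecidable and that feedback can save exponentially many examples. We determine how far these two results can be improved for recursive classes and relations. As in the original model, teachers and learners are arbitrary functions.

Finite teachability without feedback is shown to be $\Pi^0_4$-complete, teachability with feedback $\Pi^1_1$-complete, and teachability in the limit without feedback $\Sigma^1_2$-complete. Moreover, teachers without feedback can be forced to compute any given $\Delta^1_2$ set and to exceed any given ordinal teaching time below $\delta^1_2$. Both bounds are optimal.

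The lower bounds for teaching in the limit without feedback hold already for the class of finite languages, with learners that are always consistent and alter at most two strings per round. With feedback, the same learners can be taught every language of $n$ strings with $n+2$ examples. Finally, if only polynomial-time learners have to be taught, teachability in the limit without feedback is $\Sigma^1_1$-complete.

## 1. Introduction

In the teaching dimension model of Goldman and Kearns [9] and Shinohara and Miyano [13], a teacher must succeed with every consistent learner. Observing the hypotheses is of no use to such a teacher. Balbach and Zeugmann [2] changed this by confining each mind change to a neighborhood of the current hypothesis. They distinguished finite teaching without feedback, teaching in the limit without feedback, and teaching with feedback, and proved that these notions form a strict hierarchy. For the finite languages they gave a relation under which feedback saves exponentially many examples [2, Facts 3 and 4]. They also reduced the halting problem to teachability [2, Theorem 9]. Chen et al. [6] later studied the benefit of feedback for finite classes and learners with local preferences.

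Degrees of unsolvability have been determined for several other models. Beros [3] located the standard criteria of language learning in the arithmetical hierarchy. Beros, Gao, and Zilles [4] showed that finiteness of the teaching dimension is $\Sigma^0_5$-complete for uniformly r.e. families, and Caro [5] obtained further undecidability results. Rossegger, Slaman, and Steifer [12] proved that learnability of Borel equivalence relations is $\Pi^1_1$-complete. For teaching infinite classes under restricted mind changes, we know of no bound beyond undecidability.

In this paper we classify all three notions for recursive classes and relations. The middle notion of the hierarchy turns out to be the hardest: teachability in the limit without feedback is $\Sigma^1_2$-complete. Hence it has no arithmetical criterion of the kind provided by teaching sets, and not even a $\Pi^1_2$ criterion. We also determine which oracles a teacher without feedback may need and how large its ordinal teaching time may have to be.

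Balbach and Zeugmann suggested studying relations in which neighborhood is tied to the meaning of the hypotheses. Our main construction obeys a strong restriction of this kind. It uses their class of finite languages and a symmetric, polynomial-time relation that permits every change of one string and no change of more than two. The difficulty is due entirely to the missing feedback, since one fixed teacher with feedback needs only $n+2$ examples for a language of $n$ strings. The hard target has two elements. We show that, for relations of this kind, feedback is never needed to teach a one-element target in the limit.

## 2. Preliminaries

We use the model of [2]. A concept class $\mathcal C=\{\mathcal C_r\mid r\in R\}$ over an instance space $X$ is given by a set $R$ of representations and a function $\gamma$ with $\mathcal C_r=\{x\mid\gamma(r,x)=1\}$. For $\nu\subseteq R\times R$ let $Nb(r)=\{s\mid(r,s)\in\nu\}\cup\{r\}$. Together with an initial hypothesis $h_0$, these data form an *environment*. It is *recursive* if $X$, $R$, $\gamma$, and $\nu$ are.

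DEFINITION 1 ([2]). *A* $\nu$-learner *maps finite sequences of examples to hypotheses, starting with $h_0$. It keeps its hypothesis $h$ if the new example is consistent with $h$. Otherwise it chooses a member of $Nb(h)$ that errs on the fewest distinct examples received so far.*

Teachers label their examples according to the target. A teacher *without feedback* assigns a sequence $z=(z_1,z_2,\dots)$ of examples to every $r\in R$. A teacher *with feedback* also sees the previous hypotheses. In both cases all $\nu$-learners have to reach a correct hypothesis, which they then never leave. We write $TLIM$ and $TFB$ for the sets of environments in which this is possible without and with feedback, respectively. We write $TFIN$ if finite sequences without feedback suffice.

A *run* on $z$ is a finite or infinite sequence $h_0,h_1,\dots$ in which $h_i$ is a permitted reply to $z_i$. Every run is produced by some $\nu$-learner. An instance is *shown* when it occurs in an example.

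A *tree* is a set of finite sequences closed under prefixes. We write $[A]$ for the set of infinite branches of a tree $A$, and call $A$ *well-founded* if $[A]=\emptyset$. In that case the rank of a node is the least ordinal exceeding the ranks of its children, and $\operatorname{rank}(A)$ is the rank of the root. Suppose a map from a tree $A$ to a well-founded tree $A'$ preserves proper extension. Then $A$ is well-founded and $\operatorname{rank}(A)\le\operatorname{rank}(A')$.

A teacher in the limit need not have a finite teaching time. We therefore count rounds with ordinals, as Freivalds and Smith [8] did for mind changes.

DEFINITION 2. *Let $Fail(z)$ be the tree consisting of the empty sequence and all finite runs on $z$ that end in an incorrect hypothesis. If $Fail(z)$ is well-founded, its rank is the* teaching time $\operatorname{time}(z)$.

Thus $z$ teaches the target iff $Fail(z)$ is well-founded. A finite $\operatorname{time}(z)$ is the usual worst-case number of rounds.

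Let $\mathcal C_{fin}$ be the class of finite languages over $\Sigma=\{0,1\}$. We identify each language with its ordered list of strings and take $h_0=\emptyset$.

DEFINITION 3. *A relation $\nu$ on $\mathcal C_{fin}$ is* 2-local *if, for all $h,h'$,*
$$\operatorname{card}(h\triangle h')\le1\ \Longrightarrow\ (h,h')\in\nu\ \Longrightarrow\ \operatorname{card}(h\triangle h')\le2 .$$
*It is* simple *if it is also symmetric and decidable in polynomial time.*

Under a 2-local relation a counterexample can always be corrected by changing one string. By induction, the learners are always consistent with the teacher's examples. On a counterexample they may move to precisely the consistent neighbors.

For a tree $B$ of pairs of equally long sequences over $\mathbb N$ and for $\alpha\in\mathbb N^{\mathbb N}$, let $B(\alpha)=\{\tau\mid(\alpha{\restriction}|\tau|,\tau)\in B\}$. "Computes" refers to Turing reducibility, and completeness to many-one reducibility. The ordinal $\delta^1_2$ is the least one that is not the type of a $\Delta^1_2$ well-ordering of a set of natural numbers. We use the following classical results [10, 11].

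- **(R1)** Every $\Pi^1_1$ subclass of $\mathbb N^{\mathbb N}$ equals $\{\alpha\mid B(\alpha)\text{ is well-founded}\}$ for a recursive tree $B$, uniformly in number parameters.
- **(R2)** Every $\Sigma^1_1$ set of numbers equals $\{e\mid[A_e]\ne\emptyset\}$ for uniformly recursive trees $A_e$. Some recursive tree has an infinite branch but no hyperarithmetical one (Kleene).
- **(R3)** Every non-empty $\Pi^1_1$ class has a $\Delta^1_2$ member (Kondô, Addison).
- **(R4)** The least fixed point of a positive arithmetical operator is $\Pi^1_1$, uniformly in number parameters.
- **(R5)** Cofiniteness of the $e$-th r.e. set $W_e$ is $\Sigma^0_3$-complete.

## 3. Comparison of Teaching With and Without Feedback

In this section we force a teacher without feedback to encode a function in the order of its examples. We fix two distinct strings $a,b$ and set $c^*=\{a,b\}$.

THEOREM 1. *From a recursive tree $A$ over $\mathbb N$ and a recursive tree $B$ of pairs one can compute a simple relation $\nu$ with the following properties.*

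(1) *A polynomial-time teacher with feedback, independent of $A$ and $B$, teaches every $c\in\mathcal C_{fin}$ with at most $\operatorname{card}(c)+2$ examples.*

(2) *If $\alpha\in[A]$ and $B(\alpha)$ is well-founded, then $\alpha$ computes a teacher that teaches $\mathcal C_{fin}$ to all $\nu$-learners in the limit without feedback.*

(3) *Every sequence $z$ that teaches $c^*$ to all polynomial-time $\nu$-learners computes some $\alpha\in[A]$. If $z$ teaches $c^*$ to all $\nu$-learners, then for this $\alpha$ the tree $B(\alpha)$ is well-founded and $\operatorname{rank}(B(\alpha))\le\operatorname{time}(z)$.*

The idea is to let the learners invent two wrong strings. A wrong string can be exchanged only when it is shown, and only for a string not yet shown. A chain of exchanges therefore certifies the order in which certain strings are taught. One wrong string carries out such tests, and the other stores their results. The results are ever longer initial segments of $\alpha$, so it does no harm that a learner can perform only a sparse set of tests. This last device is familiar from retraceable sets [7].

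We first enlarge $A$ and $B$. A node of length $n$ is admitted unless the given decision procedure rejects one of its prefixes within $n$ steps. We also add all pairs of length at most $2$ to $B$. The new trees are decidable in polynomial time and have the same infinite branches as before. Since ranks can only grow, it suffices to prove the theorem for them.

For $m\ge1$ let $e_m\colon\mathbb N\to\mathbb N^m$ be the bijection given by iterated Cantor pairing. We encode the following objects by distinct strings other than $a$ and $b$. The encoding is a standard polynomial-time one, independent of $A$ and $B$, with $m$ written in unary.

- There are infinitely many *anchors* and infinitely many *drifters*.
- For each $m\ge 1$ there are *probes* $u_m,p_{m,0},p_{m,1},\dots$, which form *block* $m$.
- There are *records*, which we now define.

An *itinerary* in block $m$ with value $j$ is a list $\pi$ consisting of $p_{m,0},\dots,p_{m,j-1}$ in some order, then $u_m$, and finally $p_{m,j}$. Its *message* is $\operatorname{msg}(\pi)=e_m(j)$. A *record* of depth $\ell\ge0$ is a tuple
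$$s=\bigl(k_0;\ (q_1,\pi_1,n_1,k_1),\dots,(q_\ell,\pi_\ell,n_\ell,k_\ell)\bigr).$$
Here the $q_i$ are distinct anchors, the $\pi_i$ are itineraries in blocks $m_1<\dots<m_\ell$, and the $n_i,k_i$ are natural numbers. We require
$$\bigl(\operatorname{msg}(\pi_i){\restriction}i,\ (n_1,\dots,n_i)\bigr)\in B\qquad\text{for } i=1,\dots,\ell .$$
The numbers $k_i$ only serve to provide infinitely many copies. A record is *faulty* if one of its messages is not in $A$, or if two of its messages are incomparable in the prefix order.

We abbreviate $\{a,b,s,x\}$ by $[s,x]$. In the following moves, $s,s'$ are records and $q$ is an anchor.

- **(M1)** $\emptyset\to\{a,q\}$ and $\emptyset\to\{b,q\}$.
- **(M2)** $\{a,q\}\to[s,q]$ and $\{b,q\}\to[s,q]$, if $s$ has depth $0$.
- **(M3)** $[s,q]\to[s',q]$, if $s'$ arises from $s$ by appending an entry with anchor $q$.
- **(M4)** $[s,x]\to[s,y]$, if the last entry of $s$ is $(q,\pi,n,k)$ and $y$ immediately follows $x$ in the list consisting of $q$ followed by $\pi$.
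- **(M5)** $[s,x]\to[s,y]$, if $x$ ends the last itinerary of $s$. Here $y$ is an anchor not occurring in $s$ or, provided $s$ is faulty, a drifter.
- **(M6)** $h\cup\{d\}\to h\cup\{d'\}$, for every finite $h$ and all distinct drifters $d,d'\notin h$.

The relation $\nu$ consists of these moves, their reversals, and all pairs differing in at most one string. It is simple.

Both of our teachers start with the same *opening* for a target $c$. They show first $c^*\setminus c$, then $c\setminus c^*$, and finally $c\cap c^*$. This takes $\operatorname{card}(c\cup c^*)$ rounds.

FACT 2. *After the opening the hypothesis is $c$, or one of the following holds for an anchor $q$ and a record $s$ of depth $0$:*

(a) *$\emptyset\ne c\subseteq c^*$ and the hypothesis is $c\cup\{q\}$,*

(b) *$c=c^*\cup\{q\}$ and the hypothesis is $[s,q]$,*

(c) *$c=c^*$ and the hypothesis is $[s,q]$.*

*Proof.* For $c\subseteq c^*$ there are at most two mind changes. Each is the addition of one string or a move (M1) or (M2). This gives $c$, (a), or (c).

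Now let $D=c\setminus c^*$ be non-empty. We claim that, while $D$ is being taught, the hypothesis $h$ is a subset of $c$ and $h\setminus c^*$ is the part of $D$ shown so far. Moves (M3)–(M6), in either direction, remove a string outside $c^*$ and are therefore inconsistent. Reversals of (M1) and (M2) cannot correct a positive example. A move (M1) or (M2) adds the current example and a member of $c^*$. That member belongs to $c$, because $c^*\setminus c$ has already been shown. This proves the claim.

During the last part of the opening $h$ is non-empty. By the same reasoning, the only alternative to adding one string is (M2). This move requires $D=\{q\}$ and $a,b\in c$. It leads to (b), and no further counterexample occurs in the opening. ∎

FACT 3. *Assertion (1) of Theorem 1 holds.*

*Proof.* After the opening, and as long as the hypothesis $h$ is wrong, the teacher shows a string of $h\setminus c$. It chooses an anchor if there is one.

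In case (a), once $q$ is shown, the only consistent neighbor is $c$. Three examples are used in total.

In case (b), showing $s$ leads to $c$ or, by (M3), to some $[s',q]$. Showing $s'$ then leads to $c$. Indeed, returning to $[s,q]$ is inconsistent, and (M3) does not apply again because $q$ occurs in $s'$.

In case (c), the only neighbor not containing $q$ is $\{a,b,s\}$. Hence showing $q$ and then $s$ leads to $c$.

In all cases at most $\operatorname{card}(c)+2$ examples are used. ∎

FACT 4. *Assertion (2) of Theorem 1 holds.*

*Proof.* For $c\ne c^*$ the teacher gives the opening and then enumerates $\Sigma^*\setminus c$. The analysis of cases (a) and (b) above shows that all learners reach $c$.

For $c^*$ the teacher gives the opening and goes through $\Sigma^*\setminus c^*$ in length-lexicographic order, skipping strings already shown. On first meeting a probe of block $m$, it inserts $p_{m,0},\dots,p_{m,j-1},u_m$ before that probe, where $e_m(j)=\alpha{\restriction}m$. Thus $j$ is the least number such that $p_{m,j}$ is shown after $u_m$. Consequently, every itinerary in block $m$ whose probes are listed in the order of their appearance has message $\alpha{\restriction}m$.

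Only case (c) remains to be considered. If a learner simply deletes a wrong string from $[s,x]$, where $x$ is not a drifter, it obtains a hypothesis that takes part in none of (M1)–(M6). It then reaches $c^*$ when the other wrong string is shown. So we consider a run up to its first such deletion.

*The run uses no reversed move before adopting a drifter.* Reversing (M2) would remove $a$ or $b$. Under (M3)–(M5), a hypothesis $[s,x]$ without a drifter has at most one predecessor, and none if $s$ has depth $0$. The only possible move into it is (M3) if $x$ is the last anchor of $s$, (M4) if $x$ is a probe, and (M5) if $x$ is an anchor not in $s$. A reversal would therefore restore the hypothesis just abandoned, which is inconsistent.

*The run adopts no drifter.* After a move (M3), the learner has to traverse the new itinerary by (M4) before any other move applies. It exchanges $x$ for $y$ only when $x$ is shown and $y$ has not yet been shown. Hence, whenever (M5) applies, all itineraries of the record are listed in their order of appearance. Their messages are prefixes of $\alpha\in[A]$, so the record is not faulty.

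Suppose no deletion ever happens. Since every string is shown, the learner makes infinitely many moves. Only finitely many of them occur at each depth. Its records thus determine an infinite sequence $n_1,n_2,\dots$ with $(\alpha{\restriction}i,(n_1,\dots,n_i))\in B$ for all $i$. This contradicts the well-foundedness of $B(\alpha)$. ∎

FACT 5. *Assertion (3) of Theorem 1 holds.*

*Proof.* Let $z$ teach $c^*$ to all polynomial-time $\nu$-learners. Let $t(x)$ be the first round in which $x$ is shown, with $t(x)=\infty$ if there is none. We begin with an observation.

$(*)$ If a finite run on $z$ ends in $h$, then $h$ contains no drifter, and $t(x)<\infty$ for all $x\in h\triangle c^*$.

To see this, consider the learner that follows the given finite run as long as its input agrees with that part of $z$. Afterwards it uses the following rule. If a drifter in its hypothesis is shown as a negative example, it exchanges it for the first drifter that is neither in the hypothesis nor has been shown. On any other counterexample it changes just the string concerned.

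This learner runs in polynomial time. It is a $\nu$-learner on all inputs, since its only errors are the unavoidable ones on strings received with both labels. On $z$ it would keep some drifter forever if $h$ contained one. It would also never correct a string that is not shown. This proves $(*)$.

Call a finite run *ready* if it ends just before round $t(s)$ in a hypothesis $[s,q]$, where $q$ is an anchor not occurring in $s$ and $t(s)<t(q)<\infty$.

*Step 1. There is a ready run $\rho_0$ whose record has depth $0$.*

By $(*)$, the number $t_0=\max\{t(a),t(b)\}$ is finite. Choose $s$ of depth $0$ with $t(s)>t_0$. For every anchor $q$ with $t(q)>t_0$, moves (M1) and (M2) yield a run reaching $[s,q]$ in round $t_0$. So $t(s)<\infty$ by $(*)$. Now choose $q$ with $t(q)>t(s)$. Again by $(*)$ we have $t(q)<\infty$, and the run for this $q$ extends to a ready one.

*Step 2. Almost all blocks are shown completely.*

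Let $\rho_0$ end in $[s,q]$. Choose $m_0\ge1$ such that no probe of any block $m\ge m_0$ is shown up to round $t(q)$. Every probe $x$ of such a block begins some itinerary $\pi$. Append $(q,\pi,0,k)$ to $s$, choosing $k$ such that the resulting record $s'$ satisfies $t(s')>t(q)$. Then $\rho_0$ can be continued to $[s',q]$ in round $t(s)$ and to $[s',x]$ in round $t(q)$. By $(*)$, the probe $x$ is shown.

For $m\ge m_0$ let $j_m$ be the least $j$ with $t(p_{m,j})>t(u_m)$. There is an itinerary $\pi^m$ in block $m$ with value $j_m$ along which $t$ increases. Put $\sigma_m=\operatorname{msg}(\pi^m)$. The sequence $(\sigma_m)_{m\ge m_0}$ is computable from $z$.

*Step 3. Ready runs can be extended.*

Let $\rho$ be a ready run ending in $[s,q]$, where $s$ has depth $\ell$ and contains the numbers $n_1,\dots,n_\ell$. Call $m\ge m_0$ *late* for $\rho$ if it exceeds all block numbers in $s$ and no probe of block $m$ is shown up to round $t(q)$. Almost all $m$ are late for $\rho$, and all $m\ge m_0$ are late for $\rho_0$.

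Suppose that $m$ is late for $\rho$ and that
$$\bigl(\sigma_m{\restriction}(\ell+1),\ (n_1,\dots,n_\ell,n)\bigr)\in B .$$
We claim that $\rho$ has a proper ready extension whose record $s'$ is not faulty and arises from $s$ by appending $(q,\pi^m,n,k)$ for some $k$.

Let $x$ be the last probe of $\pi^m$, and choose $k$ such that $t(s')>t(x)$. In round $t(s)$ the learner may move to $[s',q]$. From round $t(q)$ on it may traverse $\pi^m$, because $t$ increases along $q,\pi^m$ and $s'$ is not shown in the meantime. By $(*)$ we have $t(s')<\infty$. If $s'$ were faulty, the learner could exchange $x$ for an unshown drifter in round $t(x)$, contrary to $(*)$.

In round $t(x)$ we let the learner exchange $x$ for an anchor $q'$ that does not occur in $s'$ and satisfies $t(q')>t(s')$. By $(*)$ we have $t(q')<\infty$. Continuing until just before round $t(s')$ gives the required ready run.

*Step 4. The messages determine a branch of $A$.*

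The tree $B$ contains all pairs of length at most $2$. We can therefore apply Step 3 to $\rho_0$ with any $m\ge m_0$, and then once more with any sufficiently large $m'$. The resulting record is not faulty. Hence $\sigma_m\in A$, and $\sigma_m$ is a prefix of $\sigma_{m'}$ for all sufficiently large $m'$. Any two of the $\sigma_m$ thus have a common extension. Their union is a function $\alpha\in[A]$, and $z$ computes $\alpha$.

*Step 5. The tree $B(\alpha)$ maps into $Fail(z)$.*

To each $\tau=(n_1,\dots,n_\ell)\in B(\alpha)$ we assign a ready run whose record has depth $\ell$ and contains these numbers. The empty sequence receives $\rho_0$. For a child of $\tau$ we apply Step 3 to the run of $\tau$ with any late $m$. This is possible because $\sigma_m$ is a prefix of $\alpha$.

Ready runs belong to $Fail(z)$, and our map preserves proper extension. If $z$ teaches all $\nu$-learners, then $Fail(z)$ is well-founded. Hence so is $B(\alpha)$, and $\operatorname{rank}(B(\alpha))\le\operatorname{time}(z)$. ∎

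Facts 3, 4, and 5 together prove Theorem 1.

## 4. The Cost of Missing Feedback

We can now replace the exponential gap of [2] by the largest one possible in recursive environments.

THEOREM 6. (1) *Let $D$ be a $\Delta^1_2$ set and let $\xi<\delta^1_2$. There is a simple relation under which $\mathcal C_{fin}$ is teachable with feedback using at most $\operatorname{card}(c)+2$ examples for each target $c$, and is teachable in the limit without feedback. However, every successful teacher without feedback computes $D$ and has teaching time at least $\xi$ on $c^*$.*

(2) *Every recursive environment in $TLIM$ has a $\Delta^1_2$ teacher without feedback whose teaching time on each target is less than $\delta^1_2$.*

*Proof.* (1) Choose a $\Delta^1_2$ well-ordering $\prec$ of $\mathbb N$ of type at least $\xi$. Let $\chi$ be the characteristic function of the join of $D$ and $\prec$. Both this join and its complement are $\Sigma^1_2$, so $\{\chi\}$ is a $\Sigma^1_2$ class. It is therefore the projection of a $\Pi^1_1$ class. In other words, there is a non-empty $\Pi^1_1$ class $P$ all of whose members satisfy $\alpha(2i)=\chi(i)$ for all $i$. Let $B_1$ be a tree for $P$ as in (R1).

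Let $B_2$ contain $(\sigma,\tau)$ unless, for some $i+1<|\tau|$, the sequence $\sigma$ is defined and different from $1$ at the position coding "$\tau(i+1)\prec\tau(i)$". This is a recursive tree. For $\alpha\in P$, the tree $B_2(\alpha)$ contains all finite $\prec$-descending sequences and has no infinite branch. Its rank is thus at least $\xi$.

Put $B=B_1\cup B_2$. An infinite branch of a union of two trees is a branch of one of them. Hence $B(\alpha)$ is well-founded iff $\alpha\in P$. In this case $\alpha$ computes $D$ and $\operatorname{rank}(B(\alpha))\ge\xi$. Now apply Theorem 1 with the full tree as $A$.

(2) A teacher without feedback is successful iff, for every target, no infinite run on its examples stays incorrect. The successful teachers therefore form a $\Pi^1_1$ class, which has a $\Delta^1_2$ member by (R3). For each sequence $z$ of this teacher, $Fail(z)$ is arithmetical in $z$ and hence $\Delta^1_2$. Its Kleene–Brouwer ordering is a $\Delta^1_2$ well-ordering of type at least $\operatorname{time}(z)$. ∎

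The possible sets of sufficient oracles can be described exactly as well.

THEOREM 7. *For $U\subseteq\mathbb N^{\mathbb N}$ the following are equivalent:*

(1) *for some recursive environment, $U$ is the class of all oracles computing a successful teacher in the limit without feedback,*

(2) *the same holds for $\mathcal C_{fin}$ with some simple relation,*

(3) *$U$ is $\Pi^1_1$ and closed upwards under Turing reducibility.*

*Proof.* Clearly (2) implies (1). Assume (1). Then $\alpha\in U$ iff some oracle program is total on $\alpha$ and yields a member of the $\Pi^1_1$ class of successful teachers. This condition is $\Pi^1_1$ and closed upwards, so (3) holds.

Assume (3). Apply Theorem 1 to the full tree $A$ and a tree $B$ for $U$ given by (R1). Every member of $U$ computes a successful teacher, and every successful teacher computes a member of $U$. This gives (2). ∎

## 5. Deciding Teachability

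We now sharpen the undecidability result of [2]. A recursive environment is given by $h_0$ and by programs for its components. Totality of the programs is a $\Pi^0_2$ condition and does not affect the following bounds.

THEOREM 8. *For recursive environments, membership in*

(1) *$TFIN$ is $\Pi^0_4$-complete,*

(2) *$TLIM$ is $\Sigma^1_2$-complete,*

(3) *$TFB$ is $\Pi^1_1$-complete.*

*Hardness in (2) holds already for $\mathcal C_{fin}$ and simple relations under which $\operatorname{card}(c)+2$ examples suffice with feedback for each target $c$.*

*Proof.* (1) Being a finite run and being a correct hypothesis are $\Pi^0_1$ properties. Thus "all runs through this finite list of examples end correctly" is $\Pi^0_2$. The existence of such a list for every target is $\Pi^0_4$.

For hardness we use cofiniteness, as in [4, Theorem 13]. By (R5), every $\Pi^0_4$ set has the form $\{e\mid\forall i\ W_{f(e,i)}\text{ is cofinite}\}$ with $f$ recursive. Take distinct instances $a_i,b_i,x_{i,n}$. Let $h_0$ represent $\emptyset$, let $g_{i,n}$ represent $\{a_i,x_{i,n}\}$, and let every $r_{i,k}$ represent $\{a_i,b_i\}$. We allow all moves $h_0\to g_{i,n}$. We allow $g_{i,n}\to r_{i,k}$ iff $n$ enters $W_{f(e,i)}$ within $k$ steps.

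The example $(x_{i,n},1)$ teaches $\{a_i,x_{i,n}\}$. If $W_{f(e,i)}$ is cofinite, then $\{a_i,b_i\}$ is taught by showing all $x_{i,n}$ with $n\notin W_{f(e,i)}$, then $a_i$, and then $b_i$. Otherwise every finite list omits some $x_{i,n}$ with $n\notin W_{f(e,i)}$. A learner may stay at $h_0$ until $a_i$ is shown and then move to $g_{i,n}$, which it cannot leave.

(2) The successful teachers form a $\Pi^1_1$ class, uniformly in the environment. Their existence is thus $\Sigma^1_2$.

By (R1), every $\Sigma^1_2$ set has the form $\{e\mid\exists\alpha\ B_e(\alpha)\text{ is well-founded}\}$ with uniformly recursive trees $B_e$. Theorem 1, applied to the full tree $A$ and to $B_e$, gives the reduction.

(3) A *position* consists of a finite list of examples and a hypothesis. For a fixed target, let $Win$ be the least set of positions with the following closure property. A position belongs to $Win$ if its hypothesis is correct, or if for some example of the target all permitted replies lead into $Win$. By (R4), $Win$ is $\Pi^1_1$, uniformly in the environment and the target.

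From a position in $Win$, a teacher with feedback succeeds by always lowering the ordinal stage at which the position enters $Win$. From a position outside $Win$, every example has a reply that stays outside. Hence membership in $TFB$ says that the initial position lies in $Win$ for every target. This is $\Pi^1_1$.

For hardness let $A$ be a recursive tree. Take a string $x_\rho\neq a$ for every non-empty sequence $\rho=((n_1,k_1),\dots,(n_\ell,k_\ell))$ of pairs of numbers with $(n_1,\dots,n_\ell)\in A$. On $\mathcal C_{fin}$ allow all changes of at most one string, the moves $\emptyset\to\{a,x_\rho\}$ for $|\rho|=1$, and the moves $\{a,x_\rho\}\to\{a,x_{\rho'}\}$ where $\rho'$ extends $\rho$ by one pair.

A target not containing $a$ is taught by $(a,0)$ followed by its elements. A target properly containing $\{a\}$ is taught by its elements with $a$ last. In both cases no wrong string can be adopted.

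For the target $\{a\}$, the teacher shows $a$ and then always the current wrong string. This succeeds if $A$ is well-founded. If $A$ has an infinite branch, a learner can follow it against every teacher, choosing each $k_i$ so that the new string has not been shown. By (R2), this proves $\Pi^1_1$-hardness. ∎

Part (2) uses the fact that learners are arbitrary functions. Computability restrictions were proposed as a further topic in [2]. Restricting the learners lowers the complexity, but leaves it outside the arithmetical hierarchy.

THEOREM 9. *Suppose that only the recursive $\nu$-learners, or only the polynomial-time $\nu$-learners, have to be taught. Then teachability of recursive environments in the limit without feedback is $\Sigma^1_1$-complete.*

*Moreover, there is a simple relation under which $\mathcal C_{fin}$ is teachable to all learners in the limit without feedback, but no hyperarithmetical teacher without feedback succeeds with all polynomial-time learners.*

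*Proof.* The statement that every program computing a $\nu$-learner (in polynomial time) succeeds on all sequences of a given teacher is arithmetical in that teacher. This gives the upper bound.

Now apply Theorem 1 with $B$ consisting only of its root. If $[A]\ne\emptyset$, some teacher without feedback succeeds with all learners. Conversely, every teacher without feedback that succeeds with all polynomial-time learners computes a member of $[A]$. Both remaining assertions follow from (R2). ∎

## 6. Teaching Singletons Without Feedback

Theorem 1 uses mind changes affecting two strings and a target with two elements. If just the changes of one string are allowed, the positive examples teach every finite language [2, Fact 2]. We now show that the target cannot be made smaller either.

The proof orders the vertices of a directed graph so as to exclude certain infinite increasing paths. By a result of Müller, Reiterman, and Rödl, a countable undirected graph has an infinite increasing path under every numbering of its vertices iff it has a non-empty subgraph with all degrees infinite. Arman, Elliott, and Rödl [1] discuss this result and its variants, including directed ones. We include a direct argument for the form we need, without claiming novelty for its graph-theoretic content.

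THEOREM 10. *Let $\nu$ be any 2-local relation. If a singleton $\{a\}$ is teachable to $\nu$-learners with feedback, then it is teachable to them in the limit without feedback.*

*Proof.* Let $V=\Sigma^*\setminus\{a\}$ and $Y=\{y\in V\mid(\emptyset,\{a,y\})\in\nu\}$. For distinct $x,y\in V$ draw an edge $x\to y$ iff $(\{a,x\},\{a,y\})\in\nu$. A learner stays at $\emptyset$ until $a$ is shown. It then moves to $\{a\}$, or to $\{a,y\}$ with an unshown $y\in Y$. When the wrong string $x$ is shown, it is deleted or replaced by an unshown out-neighbor of $x$.

Let $K$ be the largest subset of $V$ in which every vertex has infinitely many out-neighbors in $K$. It exists as the union of all such subsets. If $Y\cap K$ were infinite, a learner could enter $K$ and remain there against every teacher. Hence $Y\cap K$ is finite.

Remove vertices one at a time, transfinitely, always choosing one with only finitely many out-neighbors among the remaining vertices. No vertex of $K$ is ever removed, and the process stops exactly at $K$. Let $\prec$ be the order of removal, followed by any well-ordering of $K$. For $v\notin K$ the set $Up(v)=\{w\succ v\mid v\to w\}$ is finite. For $v\in K$ put $Up(v)=\emptyset$.

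Let $v_1,v_2,\dots$ enumerate $V$. The teacher shows $F_0=Y\cap K$, then $a$, and then finite sets $F_1,F_2,\dots$, each in $\prec$-decreasing order. To define $F_k$, put
$$E_k=F_0\cup\dots\cup F_{k-1},\qquad P_k=\bigcup_{v\in E_k}Up(v).$$
Call an edge $v\to w$ with $w\in Up(v)$ *$k$-critical* if $w\in K$, or if $v\preceq p\prec w$ for some $p\in P_k$. Let $F_k$ consist of all vertices outside $E_k$ that can be reached from $P_k\cup\{v_k\}$ by zero or more $k$-critical edges.

A path of $k$-critical edges passes each $p\in P_k$ at most once and ends on entering $K$. It thus has at most $\operatorname{card}(P_k)+1$ edges. Since all sets $Up(v)$ are finite, so is $F_k$. Every vertex is eventually shown.

If $v\in F_k$ and $v\to w$ is $k$-critical, then $w\in E_k\cup F_k$ and $w\succ v$. So $w$ is shown before $v$, and no learner uses this edge. In particular, no learner ever holds a string of $K$.

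Suppose a learner fails. It then holds infinitely many distinct wrong strings $x_1\to x_2\to\cdots$, which are shown in this order. Since $\prec$ is a well-ordering, there are infinitely many ascents $x_i\prec x_{i+1}$.

Consider one of them, with $x_i\in F_k$ and $w=x_{i+1}$. As $F_k$ is shown in decreasing order, every $x_j$ with $j>i$ lies in some $F_l$ with $l>k$. For all such $l$ we have $w\in P_l$. An edge from $x_j\preceq w$ to a vertex above $w$ would therefore be $l$-critical. By induction, $x_j\prec w$ for all $j>i+1$.

Thus the endpoints of successive ascents form an infinite $\prec$-descending sequence, a contradiction. ∎

## 7. Conclusion and Further Research

For recursive environments, the three notions of teaching under restricted mind changes have three different complexities. Withholding feedback can turn a task requiring four examples into one requiring any prescribed $\Delta^1_2$ oracle, and no set outside $\Delta^1_2$ can be forced. This happens for consistent learners whose successive hypotheses differ in at most two strings. Closeness of neighboring hypotheses is therefore not enough to make teaching simple.

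Infinite neighborhoods are essential for these effects. If all neighborhoods are finite, König's lemma makes every well-founded tree $Fail(z)$ finite, and teaching in the limit coincides with finite teaching. It would be interesting to find natural restrictions that admit infinite neighborhoods and keep teachability in the limit arithmetical. Another question is whether Theorem 1 has an analogue for learners that remember only a bounded number of examples.
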